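\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\ad}{ad}

\begin{document}

\title[The Order of Approximate Gauge Symmetries]{A Linear Lower Bound for the
Order of Approximate Gauge Symmetries in Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{49K15, 49S05.}

\keywords{optimal control, gauge symmetry, second Noether theorem,
quasi-invariance, differential operators.}

\begin{abstract}
We ask how many derivatives of the arbitrary functions a gauge transformation
must contain in order to leave an optimal control problem invariant up to degree
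$N$ in those functions. The transformation may change the time and may depend
smoothly on derivatives of the controls. For each $n\ge2$ we give a polynomial
problem, with $n$ states and two controls, for which more than $(n-1)N/2$
derivatives are needed whenever the linear part of the transformation moves a
minimizer. We also construct a formal symmetry of this kind which uses exactly
$(n-1)N+1$ derivatives up to each degree $N\ge2$. This number cannot be lowered
at any degree without being raised at a smaller one.
\end{abstract}

\maketitle


\section{Introduction}

The second theorem of Emmy Noether \cite{Noether} concerns functionals
\begin{equation*}
J[x(\cdot)]=\int_a^b L\left(t,x(t),\dot x(t)\right)\mathrm{d}t
\end{equation*}
which are invariant under transformations containing arbitrary functions
$p(\cdot)$ and their derivatives up to a finite order $m$. A version for optimal
control was given by Torres \cite{Torres03}, under the hypothesis of exact
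invariance. Only the terms linear in $p$ enter his argument. In his closing
remarks he proposes to ask for invariance to first order alone, as he does in
\cite{Torres04} for the first Noether theorem, so as to reach problems without
exact symmetries.

Between the two hypotheses lies a whole scale: one can ask for invariance up to
terms of degree $N$ in $p$. Suppose that, as in Noether's own setting, the
transformations may depend on higher derivatives of the trajectory. Then a
first-order symmetry can be continued to every degree by its Lie series
\cite[\S5.1]{Olver}, at the price of an order $m$ which may grow linearly with
$N$. This growth is sometimes an accident of the method. The Lie series of a
change of time contains all the derivatives of $p$, whereas $T=t+p(t)$ contains
none. One can redefine the arbitrary functions, add other symmetries at each
degree, or start from a different generator. How much can be saved in this way?

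The order of \emph{infinitesimal} gauge symmetries has been much studied. Under
regularity assumptions it is governed by the Dirac--Bergmann procedure
(see \cite{CLM,GT}, and \cite{LS} for equations which need not be variational).
For finite transformations the closest results are of two kinds:
(i) Hilbert's theorem \cite{Hilbert} that the solutions of
$\dot z=\ddot y^{\,2}$ cannot be parametrized by arbitrary functions and finitely
many of their derivatives, and the lower bounds of \cite{AP} for the order of
such parametrizations of certain control systems;
(ii) the obstructions, familiar in higher-spin gauge theory, to exponentiating
differential operators of order greater than one (see \cite{Bekaert}).
We know of no published lower bound which grows with $N$ and applies to all the
gauge symmetries that move the minimizers of a given problem.

Here we prove such a bound, with the largest possible order of growth, for the
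problem of minimizing $\int\rho v^2\,\mathrm{d}t$ subject to $y^{(n)}=\rho v$,
with controls $v$ and $\rho>0$. For $n=1$ this problem is invariant under changes
of time. For $n\ge2$ it still has a first-order gauge symmetry which moves every
trajectory. However, every symmetry of degree $N$ whose linear part moves a
minimizer has order greater than $(n-1)N/2$. We also find the best sequence of
orders, in the lexicographic sense, among formal symmetries of this kind: it is
$(n-1)N+1$, $N\ge2$. Our first-order symmetry belongs to the family of
Adler--Gelfand--Dickey, or classical $W$, transformations \cite{Adler}, which
appear as gauge symmetries of mechanical models in \cite{GHKR}. The lower bound
starts from the well-known fact that commutators of higher-order operators have
still higher order. The construction borrows the separation of phase and
amplitude from the theory of Fourier integral operators \cite{Hormander}. The
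proofs are elementary and use no results from these works.


\section{The Optimal Control Problem}

A problem in Lagrange form consists in minimizing
$\int_a^bL(t,x,u)\,\mathrm{d}t$ over the solutions of $\dot x=\varphi(t,x,u)$,
where $x\in\mathbb{R}^n$ and $u$ takes values in an open set
$\Omega\subseteq\mathbb{R}^r$. We assume $L$ and $\varphi$ smooth, that is,
$C^\infty$.

Let $\mathcal{C}$ be the algebra of smooth functions of finitely many of the
variables $t,x,u,\dot u,\ddot u,\ldots$ We use formal series
$f=f_0+f_1+\cdots$, where $f_d$ is a homogeneous polynomial of \emph{degree} $d$,
with coefficients in $\mathcal{C}$, in the components of
$p,\dot p,\ddot p,\ldots\in\mathbb{R}^k$. The \emph{order} $\ord f$ of a
polynomial is the largest $i$ for which it depends on $p^{(i)}$. The total
derivative
\begin{equation*}
D=\frac{\partial}{\partial t}+\varphi\cdot\frac{\partial}{\partial x}
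+\sum_{i\ge0}u^{(i+1)}\cdot\frac{\partial}{\partial u^{(i)}}
+\sum_{i\ge0}p^{(i+1)}\cdot\frac{\partial}{\partial p^{(i)}}
\end{equation*}
preserves the degree. If $f\neq0$ is homogeneous of positive degree, then
\begin{equation}
\label{eq:inj}
Df\ne0\quad\text{and}\quad\ord Df=\ord f+1\,.
\end{equation}

Our theorem concerns the problem
\begin{equation}
\label{eq:P}
\tag{$P_n$}
\begin{gathered}
\text{Minimize }\int_a^b\rho(t)\,v(t)^2\,\mathrm{d}t\,,\qquad
u=(v,\rho)\in\Omega=\mathbb{R}\times(0,\infty)\,,\\
\dot x_1=x_2\,,\ \ldots\,,\ \dot x_{n-1}=x_n\,,\quad\dot x_n=\rho v\,,\qquad
x(a)=x(b)=0\,.
\end{gathered}
\end{equation}
Its minimizers are given by $x=0$, $v=0$, with $\rho(\cdot)$ arbitrary. Put
$y=x_1$. Since $v=y^{(n)}/\rho$, we may take $t$, $y^{(j)}$ and $\rho^{(j)}$,
$j\ge0$, as the independent variables of $\mathcal{C}$. Let $\mathcal{C}_0$ be the
subalgebra of functions which do not depend on the $y^{(j)}$.

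By an \emph{operator} we mean a formal series whose part of each degree is a
finite sum $\sum_jg_jD^j$, the $g_j$ being polynomials in the $p^{(i)}$ over
$\mathcal{C}_0$. The highest power of $D$ in such a sum is its \emph{$D$-order}.
The word ``order'' alone always refers to $p$. Products of operators are
compositions, $W(f)$ is the result of applying $W$ to $f$, and
$(gD^j)^*=(-D)^j\circ g$ is the formal adjoint. We denote by $\mathcal{I}$ the
left ideal of operators of the form $BD^n$. An operator belongs to $\mathcal{I}$
if and only if it annihilates $1,t,\ldots,t^{n-1}$.


\section{Main Result}

We first make precise the notion of invariance up to a given degree.

\begin{definition}
\label{d:sym}
A \emph{gauge symmetry of degree $N$} is a quadruple $(T,X,U,F)$ of polynomials of
degree at most $N$, with part of degree zero $(t,x,u,0)$, such that
\begin{equation}
\label{eq:inv}
L(t,x,u)+DF\equiv L(T,X,U)\,DT\,,\qquad DX\equiv\varphi(T,X,U)\,DT\,.
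\end{equation}
The right-hand sides are expanded by Taylor's formula, and $\equiv$ means equality
in degrees at most $N$. A \emph{formal gauge symmetry} is a quadruple of formal
series with the same part of degree zero which satisfies \eqref{eq:inv} in all
degrees. In both cases $m(e)$ denotes the largest order of the terms of degree at
most $e$ in $(T,X,U,F)$.
\end{definition}

\begin{definition}
The \emph{characteristic} of a gauge symmetry is the pair
$Q=X_1-\varphi T_1$, $Q'=U_1-\dot uT_1$, where the subscript indicates the degree.
It is the first variation of the trajectory at a fixed time. A gauge symmetry of
\eqref{eq:P} is \emph{effective} if its characteristic does not vanish identically
on the smooth minimizers, that is, when all the $y^{(j)}$ are set to zero.
\end{definition}

With $G=F_1-LT_1$, the part of degree one of \eqref{eq:inv} reads
\begin{equation}
\label{eq:lin}
DG=L_xQ+L_uQ'\,,\qquad DQ=\varphi_xQ+\varphi_uQ'\,.
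\end{equation}

\begin{remark}
\label{r:exact}
Take a smooth exact gauge symmetry of order $m$ in the sense of \cite{Torres03},
with the weights $\lambda^i$ of that paper equal to zero. Its Taylor series in
$p,\ldots,p^{(m)}$, after subtracting $F|_{p=0}$ from $F$, is a formal gauge
symmetry with $m(N)\le m$ for all $N$. Nonzero weights are discussed in
Remark~\ref{r:weights}.
\end{remark}

For comparison, we record the bound given by the classical Lie series.

\begin{proposition}
\label{p:lie}
For any problem, let $Q,Q',G$ be homogeneous of degree one and satisfy
\eqref{eq:lin}. Suppose that they have order at most $m_1$ and involve derivatives
of $u$ up to $u^{(s)}$ only. Then $(Q,Q')$ is the characteristic of a formal gauge
symmetry with $m(N)\le m_1+s(N-1)$.
\end{proposition}

\begin{proof}
Let $\Delta$ be the derivation with $\Delta t=0$, $\Delta p^{(i)}=0$, $\Delta x=Q$
and $\Delta u^{(j)}=D^jQ'$. By \eqref{eq:lin} it commutes with $D$, and
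$\Delta L=DG$. Hence $T=t$, $X=e^\Delta x$, $U=e^\Delta u$ and
$F=\sum_{j\ge1}\Delta^{j-1}G/j!$ satisfy \eqref{eq:inv}. By induction, the terms of
degree $N$ involve derivatives of $u$ up to $u^{(sN)}$ and of $p$ up to
$p^{(m_1+s(N-1))}$.
\end{proof}

For the problem \eqref{eq:P} we write $U=(V,R)$.

\begin{theorem}[Order of the gauge symmetries of $(P_n)$]
\label{t:main}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] The problem \eqref{eq:P} has an effective formal gauge symmetry, with
$k=1$, $T=t$ and $R=\rho+p^{(2n-1)}$, such that
\begin{equation*}
m(N)=(n-1)N+1\quad\text{for every }N\ge2\,.
\end{equation*}
\item[(ii)] For every effective gauge symmetry of \eqref{eq:P} of degree $N\ge1$,
with any number of arbitrary functions, there is an integer $e$ such that
$N/2<e\le N$ and $m(e)\ge(n-1)e+1$. In particular,
\begin{equation*}
m(N)\ge\tfrac12(n-1)(N+1)+1\,.
\end{equation*}
\item[(iii)] If an effective gauge symmetry of \eqref{eq:P} of degree $N\ge2$
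satisfies $m(e)\le(n-1)e+1$ for all $2\le e\le N$, then equality holds for all
these $e$.
\end{enumerate}
\end{theorem}

\begin{remark}
Thus the least value of $\limsup m(N)/N$ among the effective formal gauge
symmetries of \eqref{eq:P} is $n-1$. The bound of Proposition~\ref{p:lie} cannot be
replaced by $o(N)$, even if one may change the time and choose another effective
generator. By Remark~\ref{r:exact}, the problem has no effective smooth exact gauge
symmetry with zero weights, of any order.
\end{remark}

\begin{remark}
Effectiveness cannot be omitted. The expression
$\varepsilon=D^n\big((\rho v)^{n+1}p\big)/(\rho v)$ is a polynomial. The
transformation $y\mapsto y+(\rho v)^{n+1}p$, $V=v/(1+\varepsilon)$,
$R=\rho(1+\varepsilon)^2$, with $T=t$ and $F=0$, satisfies \eqref{eq:inv} exactly
and has order $n$. It fixes every minimizer.
\end{remark}

\begin{remark}
\label{r:weights}
The semi-invariance of \cite{Torres03} allows the extra term
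$\big(\sum_i\lambda^i\cdot p^{(i)}\big)DL$, with constant $\lambda^i$, on the left of
the first equation in \eqref{eq:inv}. For \eqref{eq:P} this admits the rescaling
$V=(1-\dot p)v$, $R=\rho/(1-\dot p)$, which does not preserve the cost. To cover the
weights it suffices to replace the Lagrangian by $\rho v^2+f(t)$, with
$f(t)=\exp(t^2)$. In degree one and at $y=0$, the weighted equation then says that
$\dot f\sum_i\lambda^i\cdot p^{(i)}$ is a total derivative. Hence
$\sum_i(-1)^i\lambda^if^{(i+1)}=0$, and all the $\lambda^i$ vanish. The term
$f(T)DT-f(t)=D\int_t^Tf$ is absorbed in $F$. So Theorem~\ref{t:main} holds for this
Lagrangian with arbitrary weights allowed.
\end{remark}

We prove the lower bounds first.

\begin{proof}[Proof of Theorem~\ref{t:main}, parts \textup{(ii)} and \textup{(iii)}]
Setting all but a suitable one of the arbitrary functions equal to zero preserves
effectiveness and does not increase any $m(e)$. So let $k=1$. We denote by
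$f^{[j]}$ the term homogeneous of degree $j$ in $y,\dot y,\ddot y,\ldots$ in the
Taylor expansion of $f$ at $y=0$. This operation commutes with $D$. We shall use
that the Euler operator $\sum_j(-D)^j\,\partial/\partial y^{(j)}$ annihilates total
derivatives.

\smallskip
\emph{Step 1: linearization at the minimizers.}
The first equation in \eqref{eq:inv} is
\begin{equation}
\label{eq:cost}
\rho v^2+DF\equiv(R\,DT)\,V^2\,.
\end{equation}
Suppose that $V^{[0]}\ne0$, and let $g$ be its part of lowest degree $d$, so that
$1\le d\le N$. The terms of \eqref{eq:cost} which have degree $d$ and are linear in
$y$ give $DF_d^{[1]}=2gy^{(n)}$. The Euler operator yields $D^ng=0$, contrary to
\eqref{eq:inj}. Thus $V^{[0]}=0$.

Put $w=(R\,DT)^{[0]}=\rho+\cdots$, and write $V^{[1]}=Z(y)$ with an operator
$Z=\rho^{-1}D^n+\cdots$. Applying the Euler operator to the terms of
\eqref{eq:cost} quadratic in $y$, we get
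\begin{equation*}
Z^*wZ\equiv(-D)^n\rho^{-1}D^n\,.
\end{equation*}
If $Z(t^j)\neq0$ for some $j<n$, then its lowest part $g$ has degree between $1$ and
$N$, and this identity again gives $D^ng=0$, which is impossible. Therefore
$Z\in\mathcal{I}$, say $Z=W\rho^{-1}D^n$. Since $D^n$ is not a zero divisor,
\begin{equation}
\label{eq:unit}
V^{[1]}=W(v)\,,\qquad W=1+W_1+\cdots+W_N\,,\qquad W^*wW\equiv\rho\,.
\end{equation}
The coefficients of $W_d$ have order at most $m(d)$.

\smallskip
\emph{Step 2: $W_1$ has $D$-order at least $2n-1$.}
Let $q$ be the first component of $Q$, and let $Q'=(q_v,q_\rho)$. Equations
\eqref{eq:lin} say that $Q=(q,Dq,\ldots,D^{n-1}q)$ and
\begin{equation}
\label{eq:linP}
DG=2\rho v\,q_v+v^2q_\rho\,,\qquad D^nq=\rho\,q_v+v\,q_\rho\,.
\end{equation}
By Step 1, $q_v^{[0]}=0$. Hence $D^nq^{[0]}=0$ and $q^{[0]}=0$. Effectiveness
therefore means that $\chi=q_\rho^{[0]}$ is not zero.

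Put $C=\rho\,(W_1-T_1^{[0]}D)$, so that $\rho\,q_v^{[1]}=C(v)$, and write
$q^{[1]}=K(y)$. The Euler operator applied to the quadratic terms of the first
equation in \eqref{eq:linP} gives
\begin{equation}
\label{eq:CC}
C+C^*=-\chi\,.
\end{equation}
In particular $C\ne0$. The linear terms of the second equation give
$D^nK=(C+\chi)\rho^{-1}D^n=-C^*\rho^{-1}D^n$. Taking adjoints,
$K^*D^n=-D^n\rho^{-1}C$. We apply this to $t^j$, $j<n$, and conclude from
\eqref{eq:inj} that $C\in\mathcal{I}$.

Write $C=\sum c_{ij}p^{(i)}D^j$, let $\ell$ be the largest value of $i+j$ which
occurs, and put
\begin{equation*}
f_C(z)=\sum_{i+j=\ell}c_{ij}z^j\,.
\end{equation*}
By the Leibniz rule,
\begin{equation}
\label{eq:symbol}
f_{C^*}(z)=f_C(-1-z)\,.
\end{equation}
Evaluate the coefficients at a point where $f_C\neq0$. The polynomial $f_C$ is
divisible by $z^n$, and $f_C(z)+f_C(-1-z)$ is constant by \eqref{eq:CC}. Its
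derivative $f_C'$ is therefore nonzero and divisible by $z^{n-1}(z+1)^{n-1}$. So $C$
has $D$-order at least $2n-1$. As $2n-1>1$, the same is true of $W_1$.

\smallskip
\emph{Step 3: the logarithmic derivative of $W$.}
Introduce anticommuting symbols $\theta_i$, $i\ge0$, of degree one, with
$D\theta_i=\theta_{i+1}$. Let $\delta=\sum_i\theta_i\wedge\partial/\partial p^{(i)}$
be the exterior derivative with respect to the $p^{(i)}$. It preserves the degree,
commutes with $D$, and satisfies $\delta^2=0$. The formal series
\begin{equation*}
A=(\delta W)\,W^{-1}=\sum_{d\ge1}\sum_{j\geq0}\alpha_{d,j}D^j\,,
\end{equation*}
where $\alpha_{d,j}$ is a one-form of degree $d$, satisfies the Maurer--Cartan
equation
\begin{equation}
\label{eq:MC}
\delta A=AA\,.
\end{equation}
Its part of degree one is $\delta W_1$, which has $D$-order at least $2n-1\ge3$.
We claim that, for $1\le e\le N$,
\begin{equation}
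\label{eq:half}
\text{if $\theta_iD^j$ occurs in $A$ in degree at most $e$, then }i+j\le2m(e)-1\,.
\end{equation}

Put $m=m(e)$ and discard all terms of degree greater than $e$. In the product
$(\delta W)W^{-1}$ the symbols $\theta_i$ stand on the left and are never
differentiated. Hence $B=wA=\sum c_{ij}\theta_iD^j$ contains only indices $i\le m$.
The largest value $\ell$ of $i+j$ is the same for $A$ and $B$, because $w$ is
invertible. Applying $\delta$ to the last equation in \eqref{eq:unit} gives
\begin{equation*}
B+B^*=-\delta w\,,
\end{equation*}
and $\delta w$ contains only $\theta_i$ with $i\le m+1$.

Suppose that $\ell>m+1$. Define $f_B$ as in Step 2, with $\theta_i$ in place of
$p^{(i)}$. Formula \eqref{eq:symbol} still holds, so $f_B(z)+f_B(-1-z)=0$. At a point
where it is not the zero polynomial, $f_B$ has a zero of multiplicity at least
$\ell-m$ at $z=0$, hence also at $z=-1$, and it vanishes at $z=-1/2$. Thus
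$2(\ell-m)+1\le\ell$. In all cases, then, $\ell\le\max\{m+1,2m-1\}$. Since
$\ell\ge3$, we have $m\ge2$, and \eqref{eq:half} follows.

\smallskip
\emph{Step 4: proof of} (ii).
For one-forms $\alpha$ and $\beta$, anticommutativity gives
\begin{equation}
\label{eq:bracket}
(\alpha D^i)(\beta D^j)+(\beta D^j)(\alpha D^i)
=\big(i\,\alpha\wedge D(\beta)+j\,\beta\wedge D(\alpha)\big)D^{i+j-1}+\cdots\,,
\end{equation}
where the dots stand for lower powers of $D$. Moreover, if
$\alpha=\sum_{i\le l}g_i\theta_i$ with $g_l\ne0$, then
\begin{equation}
\label{eq:square}
\text{the coefficient of $\theta_l\wedge\theta_{l+1}$ in $\alpha\wedge D(\alpha)$ is }
g_l^2\ne0\,.
\end{equation}

Let $\sigma$ be the maximum of $(j-1)/d$ over the pairs $(d,j)$ with $d\le N$ and
$\alpha_{d,j}\ne0$. By Step 2, $\sigma\ge2n-2$. Among the pairs where the maximum is
attained, let $(e,\nu)$ be the one with the largest degree $e$.

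Suppose that $2e\le N$. By \eqref{eq:bracket}, two terms of $A$ whose degrees add up
to $2e$ contribute to $AA$ an operator of $D$-order at most $2\sigma e+1=2\nu-1$.
This $D$-order can be reached only if both terms attain $\sigma$, and then both have
degree $e$. Equation \eqref{eq:MC} therefore gives
\begin{equation*}
\delta\alpha_{2e,2\nu-1}=\nu\,\alpha_{e,\nu}\wedge D(\alpha_{e,\nu})\,,
\end{equation*}
which is nonzero by \eqref{eq:square}. So the pair $(2e,2\nu-1)$ also attains
$\sigma$, contrary to the choice of $e$. Thus $e>N/2$, and \eqref{eq:half} yields
\begin{equation}
\label{eq:chain}
2(n-1)e+1\le\sigma e+1=\nu\le2m(e)-1\,.
\end{equation}
This proves (ii).

\smallskip
\emph{Step 5: proof of} (iii).
Now $N\ge2$, so the integer $e$ of Step 4 is at least $2$. The hypothesis and
\eqref{eq:chain} force $\sigma=2n-2$. Put $\nu_d=2(n-1)d+1$ and
$\alpha_d=\alpha_{d,\nu_d}$. For $d\le N$ the part of degree $d$ of $A$ has $D$-order
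at most $\nu_d$, and $\alpha_1\ne0$ by Step 2. From \eqref{eq:MC} and
\eqref{eq:bracket},
\begin{equation}
\label{eq:top}
\delta\alpha_d=\sum_{j=1}^{d-1}\nu_j\,\alpha_j\wedge D(\alpha_{d-j})\,,
\qquad2\le d\le N\,.
\end{equation}
For $2\le d\le N$, the hypothesis and \eqref{eq:half} show that
$\alpha_d=g_d\theta_0$, with $g_d$ of degree $d-1$. In particular every term of
$\delta\alpha_2$ contains $\theta_0$. By \eqref{eq:top} and \eqref{eq:square}, it
follows that $\alpha_1=g_1\theta_0$ as well, with $0\ne g_1\in\mathcal{C}_0$. The
coefficient of $\theta_0\wedge\theta_1$ in \eqref{eq:top} now gives
\begin{equation*}
-\frac{\partial g_d}{\partial\dot p}=\sum_{j=1}^{d-1}\nu_j\,g_j\,g_{d-j}\,.
\end{equation*}
By induction, the coefficient of $\dot p^{\,d-1}$ in $g_d$ is
$(-1)^{d-1}\kappa_d\,g_1^d$, where $\kappa_1=1$ and
$(d-1)\kappa_d=\sum_{j=1}^{d-1}\nu_j\kappa_j\kappa_{d-j}$. All the $\kappa_d$ are
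positive, so $\alpha_d\ne0$. By \eqref{eq:half}, $m(d)\ge(n-1)d+1$ for
$2\le d\le N$.
\end{proof}

For the construction we again take $k=1$. The \emph{weight} of a monomial operator is
\begin{equation*}
\wt\big(c\,p^{(i_1)}\cdots p^{(i_d)}D^j\big)=j+\sum_{l=1}^d\max\{i_l-1,0\}\,,
\qquad0\ne c\in\mathcal{C}_0\,,
\end{equation*}
and the weight of a finite sum is the largest weight of its monomials. (This notion
is unrelated to the $\lambda^i$.) Differentiating a coefficient raises its weight by
at most one. Hence $\wt(BB')\le\wt B+\wt B'$ and $\wt B^*\le\wt B$. The next lemma
says that, when solving $E+E^*=S$, only about half of the weight need fall on any one
factor.

\begin{lemma}
\label{l:half}
Let $h\ge n$ be an integer, and let $S$ be a homogeneous operator of weight at most
$2h$. If $S=E+E^*$ for some $E\in\mathcal{I}$, then $E\in\mathcal{I}$ can be chosen
homogeneous of the same degree as $S$, of weight at most $2h$, and of order at most
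$h+1$.
\end{lemma}

\begin{proof}
We may assume $E$ homogeneous, and all the changes below preserve its degree. Put
\begin{equation*}
M_{2j}(g)=D^j\circ g\,D^j\,,\qquad
M_{2j+1}(g)=\tfrac12D^j\circ(gD+D\circ g)\,D^j\,.
\end{equation*}
The operator $M_j(g)$ has leading term $gD^j$ and weight $\wt g+j$. It satisfies
$M_j(g)^*=(-1)^jM_j(g)$, and it lies in $\mathcal{I}$ if $j\ge2n$. Removing leading
terms one at a time, we can write any homogeneous operator uniquely as
$\sum_jM_j(g_j)$, and no summand has greater weight than the operator itself.

We first reduce the weight. Write $E=E'+\sum_{j\ge2n}M_j(g_j)$, where
$E'\in\mathcal{I}$ has $D$-order less than $2n$. The summands with odd $j$ can be
deleted without changing $E+E^*$. Then
\begin{equation*}
S=E'+E'^*+2\sum_{j\ge2n,\ j\text{ even}}M_j(g_j)\,.
\end{equation*}
So the remaining $M_j(g_j)$ have weight at most $2h$, and so does $E'+E'^*$.

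Suppose that $\mu=\wt E'>2h$. Let $e_j$ be the part of weight $\mu-j$ of the
coefficient of $D^j$ in $E'$. It vanishes unless $n\le j<2n$, and for these $j$ we
have $\mu-j>0$. On coefficients, the part of $D$ which raises the weight is
$\partial=\sum_{i\ge1}p^{(i+1)}\,\partial/\partial p^{(i)}$. The terms of weight $\mu$
in $E'+E'^*$ vanish, that is,
\begin{equation*}
e_i+\sum_{j\ge i}(-1)^j\binom{j}{i}\partial^{\,j-i}e_j=0\qquad(i\ge0)\,.
\end{equation*}
Applying $\partial^{\,i}$, we see that $f(z)=\sum_j(\partial^{\,j}e_j)z^j$ satisfies
$f(z)+f(-1-z)=0$. This polynomial in $z$ has degree less than $2n$ and is divisible
by $z^n(z+1)^n$, so it is zero. But a nonzero $e_j$ has positive weight and so
depends on some $p^{(i)}$ with $i\ge2$. Each application of $\partial$ then raises
its order, and $\partial^{\,j}e_j\neq0$. Hence all the $e_j$ vanish, a contradiction.
Thus $\wt E\le2h$.

We now reduce the order. Let $c\,p^{(i_1)}\cdots p^{(i_d)}D^j$ be a monomial of $E$
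with $i_1\ge h+2$. Then $j\ge n$ and
\begin{equation}
\label{eq:rest}
j+\sum_{l\ge2}\max\{i_l-1,0\}\le2h-(i_1-1)\le h-1\,.
\end{equation}
In particular $i_1-j-1\ge2$. Put $g=c\,p^{(i_1-j-1)}p^{(i_2)}\cdots p^{(i_d)}$ and
subtract from $E$ the operator
\begin{equation*}
2M_{2j+1}(g)=D^j\circ\big(2gD+D(g)\big)D^j\,.
\end{equation*}
It is skew-adjoint, lies in $\mathcal{I}$, and has the same weight as the chosen
monomial. In its expansion $g$ is differentiated at most $j+1$ times. The term in
which $j+1$ derivatives fall on $p^{(i_1-j-1)}$ is exactly the chosen monomial. In
every other term that factor has order less than $i_1$, and each remaining factor has
order at most $i_l+j+1\le h+1$, by \eqref{eq:rest}. We have thus replaced the monomial
by monomials of smaller order. After finitely many such steps, $\ord E\le h+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}, part \textup{(i)}]
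Put $s=2n-1$ and $R=\rho+p^{(s)}$. We construct an operator $W=1+W_1+W_2+\cdots$ such
that
\begin{equation}
\label{eq:goal}
W-1\in\mathcal{I}\,,\qquad W^*RW=\rho\,,\qquad\ord W_N\le(n-1)N+1\,.
\end{equation}

\emph{Step 1: degree one.}
Define constants $c_j$ by
\begin{equation*}
f(z)=\sum_{j=n}^{s}c_jz^j
=-\frac{\int_0^{-z}\zeta^{n-1}(1-\zeta)^{n-1}\,\mathrm{d}\zeta}
{\int_0^{1}\zeta^{n-1}(1-\zeta)^{n-1}\,\mathrm{d}\zeta}\,.
\end{equation*}
Then $f(z)+f(-1-z)=-1$. By the Leibniz rule, the operator
$C=\sum_{j=n}^sc_jp^{(s-j)}D^j$ satisfies $C+C^*=-p^{(s)}$. So $W_1=\rho^{-1}C$ solves
\eqref{eq:goal} in degree one. Write
\begin{equation*}
W_1=PD^s+H_1\,,\qquad P=c_s\,p/\rho\,.
\end{equation*}
The operator $H_1\in\mathcal{I}$ has weight at most $s-1$ and order at most $n-1$.

\smallskip
\emph{Step 2: phase and amplitude.}
We look for $W$ in the form
\begin{equation}
\label{eq:ansatz}
W=\sum_{j\ge0}\frac1{j!}\,P^jHD^{sj}\,,\qquad H=1+H_1+H_2+\cdots\,,
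\end{equation}
where $H_d\in\mathcal{I}$ has degree $d$ and weight at most $(s-1)d$. Clearly
$W-1\in\mathcal{I}$. We claim that, for any such $H$, the part of degree $N$ of
$W\rho^{-1}W^*$ has weight at most $(s-1)N$.

Write $\ad_B(B')=BB'-B'B$ and $\Gamma_i=\ad_{D^s}^{\,i}(\rho^{-1})$. The operator
$\Gamma_i$ does not contain $p$ and has $D$-order at most $(s-1)i$. Moreover
$D^{sj}\circ\rho^{-1}=\sum_i\binom ji\Gamma_iD^{s(j-i)}$. Since $s$ is odd,
\begin{align*}
W\rho^{-1}W^*
&=\sum_{j,l\ge0}\frac{(-1)^l}{j!\,l!}\,P^jHD^{sj}\rho^{-1}D^{sl}H^*P^l\\
&=\sum_{i,j,l\ge0}\frac{(-1)^l}{i!\,j!\,l!}\,P^{i+j}H\,\Gamma_iD^{s(j+l)}H^*P^l\\
&=\sum_{i,l\ge0}\frac1{i!\,l!}\,P^i\ad_P^{\,l}\big(H\,\Gamma_iD^{sl}H^*\big)\,.
\end{align*}
Left multiplication by $P$ does not raise the weight. The map $\ad_P$ lowers it by at
least one, because
\begin{equation*}
\ad_P(gD^j)=-g\sum_{i\ge1}\binom ji\,D^i(P)\,D^{j-i}
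\end{equation*}
and $\wt D^i(P)\le i-1$ for $i\ge1$. Hence the term
$P^i\ad_P^{\,l}(H_d\Gamma_iD^{sl}H_{d'}^*)$, whose degree is $i+l+d+d'$, has weight at
most $(s-1)(d+d'+i)+sl-l$. This proves the claim.

\smallskip
\emph{Step 3: induction on the degree.}
Let $N\ge2$ and $h=(n-1)N$, so that $h\ge n$ and $2h=(s-1)N$. Suppose that
$H_1,\ldots,H_{N-1}$ have been chosen, and that the operator $W$ obtained from them by
\eqref{eq:ansatz} satisfies
\begin{equation*}
W^*RW=\rho+S+\cdots\,,
\end{equation*}
where $S$ has degree $N$ and the dots have higher degree. Inverting this relation
gives
\begin{equation*}
W\rho^{-1}W^*=R^{-1}+\rho^{-1}S\rho^{-1}+\cdots\,.
\end{equation*}
The part of degree $N$ of $R^{-1}$ is $(-p^{(s)})^N\rho^{-N-1}$, of weight $2h$. By
Step 2, $\wt S\le2h$.

Next, with $B=W-1\in\mathcal{I}$, we have
\begin{equation*}
W^*RW=R+\big(RB+\tfrac12B^*RB\big)+\big(RB+\tfrac12B^*RB\big)^*\,.
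\end{equation*}
Since $R$ has no part of degree $N$, it follows that $S=E+E^*$ for some
$E\in\mathcal{I}$. Choose $E$ as in Lemma~\ref{l:half}, and put $H_N=-\rho^{-1}E$.
This leaves $W^*RW$ unchanged in degrees less than $N$, and adds $-E-E^*=-S$ in degree
$N$. The operator $H_N\in\mathcal{I}$ has weight at most $(s-1)N$ and order at most
$(n-1)N+1$, so the induction continues. No coefficient is differentiated in
\eqref{eq:ansatz}, and therefore the resulting $W$ satisfies \eqref{eq:goal}.

\smallskip
\emph{Step 4: the symmetry.}
Put $T=t$ and $V=W(v)$. Since $W^{-1}-1\in\mathcal{I}$, we can write
$(W^{-1})^*=1+D^nK$, where $K$ has no part of degree zero. By \eqref{eq:goal},
$RW=(W^{-1})^*\rho$. Thus
\begin{equation*}
RV=D^nY\,,\qquad\text{where }Y=y+K(\rho v)\,,
\end{equation*}
and $X=(Y,DY,\ldots,D^{n-1}Y)$ satisfies the control equation. Integration by parts in
each degree gives a series $F$, with $F_0=0$, such that
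\begin{equation*}
RV^2=v\,(W^*RW)(v)+DF=\rho v^2+DF\,.
\end{equation*}
We have obtained a formal gauge symmetry. It is effective because $q_\rho=p^{(s)}$.

Let $N\ge2$. Then $s\le(n-1)N+1$, so the terms of degree at most $N$ in $R$, $V$, $RV$
and $RV^2$ have order at most $(n-1)N+1$. By \eqref{eq:inj}, the same holds for $X$
and $F$. Hence $m(N)\le(n-1)N+1$ for all $N\ge2$, and part (iii) gives equality.
\end{proof}


\section{Example}

For $n=1$, the problem \eqref{eq:P} is exactly invariant under
\begin{equation*}
T=t+p\,,\qquad X=x\,,\qquad V=v\,,\qquad R=\rho/(1+\dot p)\,,\qquad F=0\,,
\end{equation*}
for $\dot p>-1$. One derivative of $p$ serves for all degrees.

Now take $n=2$. The cost is
\begin{equation*}
\int_a^b\frac{\ddot y(t)^2}{\rho(t)}\,\mathrm{d}t\,,
\end{equation*}
which is twice the bending energy of a clamped beam with flexibility $\rho$ and
bending moment $v=\ddot y/\rho$. Here $C=-3\dot pD^2-2pD^3$, and the symmetry of
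degree one is $T=t$ together with
\begin{gather*}
X=\big(x_1+\dot pv-2p\dot v\,,\ x_2+\ddot pv-\dot p\dot v-2p\ddot v\big)\,,\\
V=v-\frac{3\dot p\ddot v+2pv^{(3)}}{\rho}\,,\qquad R=\rho+p^{(3)}\,,\\
F=\ddot pv^2-2\dot pv\dot v+2p\dot v^2-4pv\ddot v\,.
\end{gather*}
Conditions \eqref{eq:inv} follow from the identities
\begin{align*}
D^2(\dot pv-2p\dot v)&=p^{(3)}v-3\dot p\ddot v-2pv^{(3)}\,,\\
DF&=p^{(3)}v^2-6\dot pv\ddot v-4pvv^{(3)}\,.
\end{align*}
The Euler--Lagrange expressions $\mathcal{E}_y=2\ddot v$ and $\mathcal{E}_\rho=-v^2$
satisfy the corresponding Noether identity
\begin{equation*}
D^3\mathcal{E}_\rho+D(v\,\mathcal{E}_y)+2\dot v\,\mathcal{E}_y=0\,.
\end{equation*}
Proposition~\ref{p:lie} continues this symmetry to degree $N$ with order at most $3N$.
Theorem~\ref{t:main} continues it with order $N+1$ for $N\ge2$. It also shows that no
effective gauge symmetry of order $m$ can have degree greater than $2m-3$.


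\section{Concluding Remarks}

When derivatives of the controls are admitted, the first-order invariance proposed in
\cite{Torres03} cannot be reduced to exact invariance. For the problems \eqref{eq:P},
$n\ge2$, the order of an effective symmetry must grow linearly with its degree. By
Proposition~\ref{p:lie}, no first-order symmetry of any problem requires faster than
linear growth.

Some questions remain. The symmetry in part (i) of Theorem~\ref{t:main} is a formal
series, and we make no claim about its convergence. For a single degree $N\ge2$, with
no restriction on the orders at lower degrees, the theorem places the least order
between $\frac12(n-1)(N+1)+1$ and $(n-1)N+1$. We have not determined it for general
$N$. Finally, our first-order symmetry involves derivatives of the controls. By the
case $s=0$ of Proposition~\ref{p:lie}, this is unavoidable in an example with $T=t$.
We do not know whether linear growth can be forced by a first-order symmetry which
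changes the time and whose coefficients depend on $(t,x,u)$ alone.


\end{document}
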